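# Fully grown Mondrian forests: minimax rates without tuning and a sharp dimension threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mondrian Forests are known to reach minimax rates when their lifetime is tuned to the sample size and to the smoothness of the regression function. The algorithm was nevertheless introduced with an infinite lifetime as its default, and the known rates do not cover that choice. We analyze this fully grown forest. It interpolates the data, and each of its trees typically returns a single noisy label. We show that averaging removes all but an exponentially small part of the noise: in dimension $d$, the variance due to the noise is $(4/3-\pi/4)^d$ times the noise variance, up to polynomial factors in $d$. This yields a sharp threshold for $s$-Hölder regression with $s\in(0,2]$, located at $d\approx1.82\sqrt{s\log n}$. Below it, the forest is suboptimal. Above it, the forest is minimax optimal up to a constant factor, with no pruning, subsampling or model selection. We also prove that for every design with a density on a $k$-dimensional manifold, the limiting risk of a large forest is exponentially small in $k$, whatever the ambient dimension.

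## 1. Introduction

Random Forests [8] and their relatives, such as Extra-Trees [12], average many randomized decision trees. The trees are commonly grown until their leaves hold very few observations, and much of the appeal of these methods is that they then work with little tuning. Optimality results, on the other hand, usually concern trees that are stopped at a carefully chosen depth.

Mondrian Forests, built by Lakshminarayanan, Roy and Teh [15] on the Mondrian process [22], show this gap clearly. After one-dimensional results for other purely random forests [2], Mourtada, Gaïffas and Scornet [18] proved that Mondrian Forests attain the minimax rate $n^{-2s/(d+2s)}$ [23] for $s\in(0,2]$, in any fixed dimension $d$. The lifetime $\lambda$, which stops the growth of the trees, must be of order $n^{1/(d+2s)}$, and an aggregation step is used when $s$ is unknown. Later work covers oblique splits and low-dimensional supports [20], inference and higher smoothness [9], and pointwise deviation bounds [6]. In all these results the leaves contain a growing number of observations. The experiments of [15], however, use $\lambda=\infty$.

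Known results for deep forests are much weaker. In fixed dimension, axis-aligned forests with leaves of bounded size and label-independent splits converge at best at a logarithmic rate [16]. Interpolating median forests are consistent at such a rate [3], and deep forests can be inconsistent [14]. Wyner et al. [25] argued from experiments that averaging lets interpolating forests regularize themselves. High dimension is known to help other interpolating rules: the variance of simplicial interpolation decays like $1/d$ [4], and see [3, 21] for median forests and Laplace kernels. Singular kernel estimators interpolate at the minimax rate [5], but they need a tuned bandwidth.

This paper determines when the Mondrian Forest with $\lambda=\infty$ is minimax optimal. The answer involves the constant
$$\rho=\frac43-\frac\pi4\approx0.548 .$$

- For smooth designs, the forest multiplies the noise variance by $\rho^d$, up to factors $d^{\pm2}$. It is therefore inconsistent in every fixed dimension, by an exponentially small amount.
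- If $d$ exceeds $\sqrt{2s\log n/\log(1/\rho)}$ by a constant factor, the pointwise risk is within a constant factor of the minimax risk. If $d$ falls short of this value by a constant factor, the ratio of the two risks diverges. In particular, one untuned forest is optimal for all $s\in(0,2]$ once $d\ge2.58\sqrt{\log n}$.
- For $s\le1$ and $d\ge12\sqrt{\log n}$, optimality holds for the risk over the whole cube, with a universal constant and with no smoothness or lower bound on the design density.
- For designs on a manifold, the limiting variance is exponentially small in the intrinsic dimension.

Our starting point is the exact law of a Mondrian cell found in [18]. The closest earlier computation is in [9]: when $\lambda^d/n\to0$, the variance of the forest carries the factor $((4-4\log2)/3)^d$. That computation uses the concentration of the number of observations in a cell. Here each cell is stopped by the data and holds only a few observations, which requires different arguments and leads to a different constant.

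**Agenda.** Section 2 fixes the setting and Section 3 defines the fully grown forest. Section 4 studies the overlap of independent Mondrian cells, which determines the variance (Propositions 1–3). Section 5 contains the statistical results: the limiting risk in fixed dimension (Theorem 1), minimax rates (Theorems 2 and 3) and the sharp threshold (Theorem 4). Section 6 concludes, and Section 7 contains all proofs.

## 2. Setting and notations

**Setting.** We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$, where $X$ has law $\mu$ on $[0,1]^d$ and $Y=f(X)+\varepsilon$. The following assumption is in force throughout.

**Assumption 1.** We have $\mathbb E[\varepsilon\mid X]=0$ and $\mathrm{Var}(\varepsilon\mid X)\le\sigma^2$. In lower bounds and in the definition of minimax risks, $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$.

**Smoothness.** For $s\in(0,1]$, let $\mathscr C^s(L)$ be the set of functions with $|f(x)-f(x')|\le L\|x-x'\|^s$, where the norm is Euclidean. For $s\in(1,2]$, we require instead $\|\nabla f\|\le L$ and $\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|^{s-1}$. These are the classes of [18]. In both cases the oscillation $\omega=\sup f-\inf f$ satisfies $\omega^2\le L^2d^s$.

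**Notations.** For a box $C$, we write $|C|$ for the sum of its side lengths. Since $d$ may grow with $n$, constants matter. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only *universal* constants, which depend on no parameter of the problem.

## 3. The fully grown Mondrian Forest

The Mondrian process $(\Pi_t)_{t\ge0}$ starts from the single cell $[0,1]^d$. Each cell $C$ is cut at rate $|C|$, independently of the others. The coordinate of the cut is drawn proportionally to the side lengths, and its position is uniform. Let $C_t(x)$ be the cell of $\Pi_t$ that contains $x$. The *isolation time* and the *last nonempty cell* of $x$ are
$$\tau(x)=\inf\{t\ge0: C_t(x)\text{ contains no }X_i\},\qquad C_*(x)=\bigcap_{t<\tau(x)}C_t(x).$$
The fully grown tree predicts $\sum_i w_i(x)Y_i$, where
$$w_i(x)=\frac{\mathbf 1(X_i\in C_*(x))}{\#\{l:X_l\in C_*(x)\}}.$$
When the $X_i$ are distinct, this amounts to cutting until each leaf holds at most one observation, and letting an empty leaf use the average label of its parent. As in [18], we use plain averages in place of the hierarchical posterior of [15].

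The forest $\widehat f_{n,M}$ is the average of $M$ such trees, built from independent Mondrian processes on the full sample. Its only parameter is $M$, and $\widehat f_{n,M}(X_i)=Y_i$ when the $X_i$ are distinct. Its risks are
$$R_n(x)=\mathbb E\big[(\widehat f_{n,M}(x)-f(x))^2\big],\qquad R_n=\int R_n(x)\,\mu(dx).$$
The weights of the infinite forest and its *variance factor* are
$$W_i(x)=\mathbb E[w_i(x)\mid X_1,\dots,X_n],\qquad V_n(x)=\mathbb E\sum_{i=1}^nW_i(x)^2 .$$
Finally, let $X_*$ be an observation drawn uniformly among those in $C_*(x)$.

**Lemma 1.** *For bounded $f$ and every $x$,*
$$R_n(x)\le\mathbb E\big[(f(X_*)-f(x))^2\big]+\sigma^2\big(V_n(x)+1/M\big),\tag{3.1}$$
$$R_n(x)\le\big(\mathbb Ef(X_*)-f(x)\big)^2+(\sigma^2+\omega^2)\big(V_n(x)+1/M\big).\tag{3.2}$$
*Moreover $R_n(x)\le\sigma^2+\omega^2$, and $R_n(x)\ge\sigma^2V_n(x)$ for Gaussian noise.*

**Remark 1.** A single tree overfits in every dimension. Let $\mu$ be uniform and $n\ge2$. When a cell holding $m$ of the points $X,X_1,\dots,X_n$ is cut, the number on the left is uniform on $\{0,\dots,m\}$. These points therefore generate a Yule tree, which has on average $(n+1)/3$ pairs of sibling leaves [17]. By exchangeability, $C_*(X)$ holds exactly one observation with probability $2/3$. The risk of one tree is thus at least $2\sigma^2/3$.

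## 4. Overlap properties of Mondrian cells

Consider a Poisson process of cuts $(j,u,t)\in\{1,\dots,d\}\times\mathbb R\times\mathbb R_+$ with intensity $du\,dt$ for each $j$. Let $Q_t\subset\mathbb R^d$ be the cell of the origin in the grid formed by the hyperplanes $\{y_j=u\}$ that have appeared by time $t$.

**Fact 1 (Cell process).** *The process $(C_t(x))_{t\ge0}$ has the same law as $((x+Q_t)\cap[0,1]^d)_{t\ge0}$.*

Indeed, both are jump processes started from the cube, in which the current box is cut at $(j,u)$ at rate $du$ and the part containing $x$ is kept. At a fixed time this is [18, Proposition 1]. The $2d$ distances from the origin to the faces of $Q_t$ are independent exponential variables of rate $t$, so the sides of $tQ_t$ are independent $\mathsf{Gamma}(2)$ variables. If $Q_t'$ is an independent copy and $\theta>-2$, it follows that
$$Q_t\overset{d}{=}\frac{Q_1}{t},\qquad Q_t\cap Q_t'\overset{d}{=}Q_{2t},\qquad \mathbb E[\operatorname{vol}(Q_t)^\theta]=\frac{\Gamma(2+\theta)^d}{t^{\theta d}},\qquad \mathbb E[\operatorname{diam}(Q_t)^2]=\frac{6d}{t^2}.\tag{4.1}$$
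The second identity is the stability under iteration of Nagel and Weiss [19], seen from one cell. It gives a variance bound valid for every design.

**Proposition 1 (Superposition).** *For every $\mu$, $x$ and $t>0$,*
$$V_n(x)\le2\,\mathbb P(\tau(x)\le t)+\mathbb P(\tau(x)>2t).$$

So the variance is small as soon as the isolation time is determined up to a factor of two. Doubling the time divides the volume of a cell by $2^d$, whereas the logarithm of this volume fluctuates only by about $\sqrt d$. This is why the variance is exponentially small.

To find the exact exponent, we assume that the design is regular at the scale of the last nonempty cell.

**Assumption 2.** The law $\mu$ has a positive density $p$ whose logarithm is $\Lambda$-Lipschitz. At the point $x$, the scale $h=(np(x))^{-1/d}$ satisfies
$$A\,d\,h\le\min\{\operatorname{dist}(x,\partial[0,1]^d),\,1/\Lambda\},$$
where $A\ge10$ is a universal constant fixed in Section 7.

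For fixed $d$ and a positive Lipschitz density, as in [18, Theorem 3], this holds at every interior point for large $n$. For the uniform design and $x\in[1/4,3/4]^d$, it holds when $n\ge(4Ad)^d$, and hence for all $d\le\log n/\log\log n$ when $n$ is large.

**Proposition 2 (Variance factor).** *Under Assumption 2,*
$$d^{-2}\rho^d\lesssim V_n(x)\lesssim d^2\rho^d .$$

The constant has a geometric meaning: $\rho=\mathbb E\big[|I\cap I'|/\sqrt{|I||I'|}\big]$, where $I$ and $I'$ are independent copies of $Q_1$ in dimension one.

For designs of lower dimension, Proposition 1 calls for the concentration of the volume of a *section* of the cell. Such a section is the zero cell of a Poisson hyperplane tessellation. It is neither a product nor, as in [13], isotropic. The next bound is uniform over all sections.

**Proposition 3 (Volume of sections).** *Let $S$ be a linear subspace of $\mathbb R^d$ of dimension $k\ge1$, and let $Z=\operatorname{vol}_k(Q_1\cap S)$. There is a universal constant $c_1$ such that, for $|\theta|\le1/4$,*
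$$\log\mathbb E[Z^\theta]\le\theta\,\mathbb E[\log Z]+c_1k\theta^2 .$$

## 5. Minimax theory for fully grown Mondrian Forests

### 5.1. The limiting risk in fixed dimension

We say that $\mu$ is *$k$-rectifiable* if it has a density with respect to the $k$-dimensional Hausdorff measure on a countable union of $k$-dimensional $C^1$ submanifolds. For $k=d$, this means any Lebesgue density.

**Theorem 1.** *Let $f$ be continuous, and let $d$ and $M$ be fixed. There is a universal constant $c_0>0$ such that, for every $k$-rectifiable $\mu$,*
$$\limsup_{n\to\infty}R_n\le\sigma^2\big(3e^{-c_0k}+1/M\big).$$
*If $\mu$ has a positive Lipschitz density on $[0,1]^d$, then*
$$\sigma^2d^{-2}\rho^d\lesssim\liminf_{n\to\infty}R_n\le\limsup_{n\to\infty}R_n\lesssim\sigma^2\big(d^2\rho^d+1/M\big).$$

The forest is thus inconsistent in fixed dimension. However, its limiting risk is smaller than the minimax risk until $\log n$ is of order $d^2$. The following results make this precise.

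### 5.2. Minimax rates for $s$-Hölder functions with $s\in(0,1]$

**Theorem 2.** *Let $s\in(0,1]$ and $f\in\mathscr C^s(L)$. If $\mu$ has a density bounded by $p_1$ and $n\ge17^d$, then*
$$R_n\le(6d)^sL^2n^{-2s/d}+3(\sigma^2+L^2d^s)\sqrt{p_1}\,(0.94)^d+\frac{\sigma^2}{M}.\tag{5.1}$$
*Let $\mathcal P$ be the set of pairs $(\mu,f)$ such that $f\in\mathscr C^s(L)$ and $\mu$ has a density bounded by $(1.1)^d$. For all $n$ and $d$ with $d\ge12\sqrt{\log n}$, if $\sigma^2\le L^2d^s$ and $M\ge n^{2/d}$, then*
$$\sup_{\mathcal P}R_n\ \asymp\ \inf_{\widetilde f}\sup_{\mathcal P}\mathbb E\big[(\widetilde f(X)-f(X))^2\big]\ \asymp\ L^2d^sn^{-2s/d},\tag{5.2}$$
*where the infimum is over all estimators.*

In this range, $n^{-2s/d}\asymp n^{-2s/(d+2s)}$, so (5.2) is the usual rate together with its exact dependence on $d$. The densities in $\mathcal P$ may be discontinuous and may vanish, and the risk includes the boundary of the cube. We prove the lower bound directly, because the constants in the classical one depend on $d$.

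### 5.3. Improved rates for smoother functions

By [18], a forest with finite lifetime benefits from smoothness up to order two. This remains true when the cells are stopped by the data. For a given design, let
$$R_n^*(x)=\inf_{\widetilde f}\sup_{f\in\mathscr C^s(L)}\mathbb E\big[(\widetilde f(x)-f(x))^2\big].$$

**Theorem 3.** *Grant Assumption 2, and let $s\in(0,2]$. For every $f\in\mathscr C^s(L)$,*
$$R_n(x)\lesssim(1+\Lambda^2)L^2d^sh^{2s}+(\sigma^2+L^2d^s)\big(d^2\rho^d+1/M\big).$$
*On the other hand, $R_n^*(x)\gtrsim L^2d^sh^{2s}$.*

Hence the risk is $\lesssim(1+\Lambda^2+\sigma^2/L^2)R_n^*(x)$ whenever $d^2\rho^d+1/M\le h^{2s}$. Since $h=(np(x))^{-1/d}$, the forest also adjusts to the local density of the design.

### 5.4. Adaptation and the sharp threshold

Define
$$a_s=\sqrt{\frac{2s}{\log(1/\rho)}}\approx1.823\sqrt s .$$

**Theorem 4.** *Fix $s\in(0,2]$ and $L,\sigma>0$. Let $\mu$ be uniform on $[0,1]^d$ with $d=d_n\le\log n/\log\log n$. Let $x=x_n\in[1/4,3/4]^d$ and $M\ge n^{4/d}$, and write $\overline R_n=\sup_{f\in\mathscr C^s(L)}R_n(x)$.*

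1. *We have $\overline R_n\to0$ if and only if $d\to\infty$.*
2. *If $\liminf d/\sqrt{\log n}>a_s$, then $\overline R_n/R_n^*(x)$ stays bounded as $n\to\infty$.*
3. *If $\limsup d/\sqrt{\log n}<a_s$, then $\overline R_n/R_n^*(x)\ge e^{c\sqrt{\log n}}$ for some $c>0$ and all large $n$. This holds for any number of trees.*

The estimator does not depend on $s$, $L$ or $\sigma$, and $a_2<2.58$. Above $2.58\sqrt{\log n}$ it is therefore adaptive over the whole range $s\in(0,2]$, without the aggregation step of [18]. As a rough indication, which ignores constants and powers of $d$, the value $a_2\sqrt{\log n}$ is about $10$ for $n=10^6$ and about $12$ for $n=10^9$.

The reason is as follows. When $d^2\gtrsim\log n$, the optimal bandwidth $n^{-1/(d+2s)}$ exceeds the spacing $n^{-1/d}$ of the data only by a bounded factor. A window of that size still contains exponentially many observations. A single tree sees only a few of them, but independent trees rarely see the same ones.

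### 5.5. Results for binary classification

Let $Y\in\{0,1\}$ and $\widehat g_{n,M}=\mathbf 1(\widehat f_{n,M}\ge1/2)$, and let $L^*$ be the Bayes error. The excess error of $\widehat g_{n,M}$ is at most $2R_n^{1/2}$ [11, Theorem 2.2]. Theorem 1 with $\sigma^2=1/4$ gives the following.

**Corollary 1.** *If $\mu$ is $k$-rectifiable and $x\mapsto\mathbb P(Y=1\mid X=x)$ is continuous, then*
$$\limsup_{n\to\infty}\mathbb P(\widehat g_{n,M}(X)\ne Y)\le L^*+\big(3e^{-c_0k}+1/M\big)^{1/2}.$$

The nearest neighbor rule also interpolates, but its limiting excess error does not decrease with the dimension [10].

## 6. Conclusion

The tuned lifetime of [18] and the infinite lifetime of [15] are suited to different regimes, which meet at $d=a_s\sqrt{\log n}$. Above this dimension, averaging alone provides all the regularization that minimax optimality requires.

Our analysis has some limits. It uses leaf averages and does not treat the posterior smoothing of [15]. The universal constants are not optimized, and the result on manifolds is asymptotic. Finally, the splits ignore the labels, so the forest matches the minimax rate but does not escape the curse of dimensionality. It would be interesting to know whether Proposition 1 has an analogue for label-dependent splits.

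## 7. Proofs

We omit the argument $x$ when it is fixed. Primes denote objects built from an independent Mondrian process and the same sample, so that
$$V_n(x)=\mathbb E\sum_iw_iw_i'.\tag{7.1}$$

### Proof of Lemma 1

Write $\widehat f_{n,M}(x)=\sum_i\overline w_iY_i$, where $\overline w_i$ is the average of the weights of the $M$ trees. Put $F=\sum_i\overline w_if(X_i)$. Conditioning on the design and on the trees gives
$$R_n(x)\le\mathbb E[(F-f(x))^2]+\sigma^2\,\mathbb E\sum_i\overline w_i^2,$$
with equality for Gaussian noise. This is at most $\omega^2+\sigma^2$. Also,
$$\mathbb E\sum_i\overline w_i^2=\Big(1-\frac1M\Big)V_n+\frac1M\,\mathbb E\sum_iw_i^2\in\Big[V_n,\,V_n+\frac1M\Big].$$
This gives the lower bound, and (3.1) follows by Jensen's inequality.

For (3.2), note that $\mathbb EF=\mathbb Ef(X_*)$ and $\mathrm{Var}(F)\le\omega^2/M+\mathrm{Var}(F_\infty)$, where $F_\infty=\sum_iW_if(X_i)$. We claim that $\mathrm{Var}(F_\infty)\le\omega^2V_n$. This is clear for $n=1$. For $n\ge2$, fix the Mondrian process and delete $X_i$ from the sample. There are three cases for the tree average $\sum_lw_lf(X_l)$.

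- If $X_i\notin C_*$, it does not change.
- If $X_i$ is one of $N\ge2$ observations in $C_*$, the cell stays the same and the average changes by at most $\omega/N$.
- If $X_i$ is alone in $C_*$, it changes by at most $\omega$.

In each case the change is at most $\omega w_i$. Hence deleting $X_i$ changes $F_\infty$ by at most $\omega W_i$, and the claim follows from the Efron–Stein inequality [7, Theorem 3.1]. ∎

### Proof of Proposition 1

The sum $\sum_iw_iw_i'$ is at most $1$, and it vanishes unless $C_*\cap C_*'$ contains an observation. If $\tau>t$ and $\tau'>t$, then $C_*\cap C_*'\subset C_t\cap C_t'$. By (4.1), this last box has the law of $C_{2t}$, and it is independent of the sample. It therefore contains an observation with probability $\mathbb P(\tau>2t)$. We conclude by (7.1). ∎

### Proof of Proposition 2

**The constant $\rho$.** Let $I_t$ be the cell $Q_t$ in dimension one, and set
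$$g_t(v)=\mathbb E\big[\mathbf 1(v\in I_t)\,|I_t|^{-1/2}\big].$$
Then $\|g_t\|_{L^2}^2=\mathbb E\big[|I_t\cap I_t'|/\sqrt{|I_t||I_t'|}\big]$, which does not depend on $t$. We have
$$g_1(v)=\int_0^\infty(\ell-|v|)_+\,\ell^{-1/2}e^{-\ell}\,d\ell,$$
and $\int(\ell-|v|)_+(\ell'-|v|)_+\,dv=\ell^2\ell'-\ell^3/3$ for $\ell\le\ell'$. The substitution $\ell=u\sin^2\phi$, $\ell'=u\cos^2\phi$ gives
$$\|g_t\|_{L^2}^2=2\iint_{\ell<\ell'}\frac{\ell^2\ell'-\ell^3/3}{\sqrt{\ell\ell'}}\,e^{-\ell-\ell'}d\ell\,d\ell'=8\int_0^{\pi/4}(3\sin^4\phi-4\sin^6\phi)\,d\phi=\rho,\tag{7.2}$$
since the integrals of $\sin^4$ and $\sin^6$ over $[0,\pi/4]$ are $\frac{3\pi}{32}-\frac14$ and $\frac{5\pi}{64}-\frac{11}{48}$.

**Localization.** Let $r=Adh$. By Assumption 2, the ball $B(x,r)$ lies in the cube, and
$$e^{-1}h^{-d}\le np\le e\,h^{-d}\quad\text{on }B(x,r).\tag{7.3}$$
Set $t_0=1/(2h)$, $t_1=4/h$ and $H=\{|Q_{t_0}|\le r\}$. Since $t_0|Q_{t_0}|\sim\mathsf{Gamma}(2d)$, the Chernoff bound gives $\mathbb P(H^c)\le4^de^{-Ad/4}\le2^{-d}$.

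On $H$, we have $C_t=x+Q_t\subset B(x,r)$ for all $t\ge t_0$. A set of mass $a$ contains no observation with probability at most $1/(na)$, and contains at least one with probability at most $na$. By (4.1) and (7.3),
$$\mathbb P(H,\,\tau\le t_0)\le e\,(ht_0)^d=e\,2^{-d},\qquad \mathbb P(H,\,\tau>t_1)\le e\Big(\frac{2}{ht_1}\Big)^d=e\,2^{-d}.$$
The event $G=H\cap\{t_0<\tau\le t_1\}$ thus satisfies
$$\mathbb P(G^c)\le7\cdot2^{-d}.\tag{7.4}$$

Let $T_y$ be the time at which $y\in\mathbb R^d$ leaves $Q_t$. As long as $y\in Q_t$, the cuts that remove it are the $(j,u)$ with $u$ between $0$ and $y_j$. They arrive at rate $du$, hence at total rate $\|y\|_1$.

**Upper bound.** By (7.1),
$$V_n\le2\,\mathbb P(G^c)+n\,\mathbb P\big(G\cap G',\ X_1\in C_*\cap C_*'\big).$$
Condition on $X_1=x+y$ and on the two Poisson processes. The last event requires that $H$ and $H'$ hold, that $T_y$ and $T_y'$ lie in $(t_0,t_1]$, and that neither $x+Q_{T_y}$ nor $x+Q'_{T_y'}$ contains any of $X_2,\dots,X_n$. If these two boxes have masses $a$ and $a'$, the last requirement has probability at most
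$$(1-a\vee a')^{n-1}\le\frac1{n(a\vee a')}\le\frac1{n\sqrt{aa'}}.$$
Applying (7.3) to $a$, $a'$ and $p(x+y)$, we obtain
$$V_n\le14\cdot2^{-d}+e^2\|\psi\|_{L^2}^2,\qquad\psi(y)=\mathbb E\big[\operatorname{vol}(Q_{T_y})^{-1/2}\,\mathbf 1(t_0<T_y\le t_1)\big].$$
After a cut at $(j,u)$, side $j$ has length at least $|u|$ and the other sides are unchanged. Integrating over the cut that removes $y$ gives
$$\psi(y)\le\int_{t_0}^{t_1}\sum_{j=1}^d2|y_j|^{1/2}e^{-t|y_j|}\prod_{l\ne j}g_t(y_l)\,dt .$$
The function $v\mapsto2|v|^{1/2}e^{-t|v|}$ has $L^2$ norm $\sqrt2/t$. Minkowski's inequality and (7.2) yield
$$\|\psi\|_{L^2}\le\sqrt2\,d\,\rho^{(d-1)/2}\log8 .$$
Since $\rho>1/2$, this proves $V_n\lesssim d^2\rho^d$.

**Choice of a volume level.** For $a>0$ and an integer $b$, set
$$\varphi_a(z)=\mathbf 1(\|z\|_1\ge d/b)\ \mathbb P\big(z\in Q_1,\ |Q_1|\le bd,\ \operatorname{vol}Q_1\le a\big).$$
We claim that there are a universal $b$ and some $a\ge e^{-bd}$ such that
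$$\|\varphi_a\|_{L^2}^2\gtrsim a\,d^{-2}\rho^d.\tag{7.5}$$

Give $(z,Q_1,Q_1')$ the density
$$\rho^{-d}\,\mathbf 1(z\in Q_1\cap Q_1')\,(\operatorname{vol}Q_1\operatorname{vol}Q_1')^{-1/2}$$
with respect to $dz\otimes\mathbb P\otimes\mathbb P$. By (7.2), this is a probability law under which the $d$ coordinates are i.i.d. In one coordinate, $z_1\ne0$ almost surely. The pair $(I_1,I_1')$ has density at most $1/\rho$ with respect to $\mathbb P\otimes\mathbb P$, so the side lengths and their logarithms are integrable.

Apply Markov's inequality to the number of coordinates where $|z_j|$ is below a small constant, to the sums of the side lengths, and to the sums of their absolute logarithms. For a large universal $b$, the event
$$\|z\|_1\ge d/b,\qquad |Q_1|\vee|Q_1'|\le bd,\qquad|\log\operatorname{vol}Q_1|\vee|\log\operatorname{vol}Q_1'|<bd$$
then has probability at least $1/2$ under this law. Equivalently, the function
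$$z\mapsto\mathbf 1(\|z\|_1\ge d/b)\ \mathbb E\big[\mathbf 1(z\in Q_1,\ |Q_1|\le bd,\ |\log\operatorname{vol}Q_1|<bd)\,(\operatorname{vol}Q_1)^{-1/2}\big]$$
has squared $L^2$ norm at least $\rho^d/2$. This function is at most $\sum_{-bd<i\le bd}e^{-(i-1)/2}\varphi_{e^i}$. One of these $2bd$ terms has norm at least $(\rho^d/2)^{1/2}/(2bd)$, which proves (7.5). We now fix $A=\max(10,be^b)$.

**Lower bound.** Given $X_1=x+y$, we have $w_1=1$ if the cell just before time $T_y$ contains no other observation. By (7.3), this has conditional probability at least $1/2$ when $|Q_{T_y-}|\le r$ and $\operatorname{vol}Q_{T_y-}\le h^d/(2e)$. Therefore
$$\mathbb E[w_1\mid X_1=x+y]\ge\frac{\|y\|_1}2\int_0^\infty\mathbb P\Big(y\in Q_t,\ |Q_t|\le r,\ \operatorname{vol}Q_t\le\frac{h^d}{2e}\Big)\,dt .$$

Take $a$ as in (7.5), and let $t_2=(2ea)^{1/d}/h$ and $t_3=(1+1/d)t_2$. Note that $bd/t_2\le be^bdh\le r$. For $t\in[t_2,t_3]$, the integrand is at least $\varphi_a(t_3y)$, because $Q_t$ has the law of $Q_1/t$ and $t_3y\in Q_1$ implies $ty\in Q_1$. Where $\varphi_a(t_3y)>0$, we have $d/(bt_3)\le\|y\|_1\le r$. Hence
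$$\mathbb E[w_1\mid X_1=x+y]\ge\frac{\varphi_a(t_3y)}{4b}.$$
Jensen's inequality and (7.3) now give
$$V_n=n\,\mathbb E[W_1^2]\ge\int np(x+y)\,\mathbb E[w_1\mid X_1=x+y]^2\,dy\gtrsim\frac{\|\varphi_a\|_{L^2}^2}{(ht_3)^d}.$$
Since $(ht_3)^d\le2e^2a$, the lower bound follows from (7.5). ∎

### Proof of Proposition 3

**Integrability.** All positive moments of $Z$ are finite, since $Z\le(\operatorname{diam}Q_1)^k$. Let $U$ be a unit cube of $S$, and let $Q_1(y)$ be the cell of $y$ in the Poisson grid at time $1$. By stationarity,
$$\mathbb E[Z^{-1}]=\mathbb E\int_U\operatorname{vol}_k(Q_1(y)\cap S)^{-1}\,dy .$$
This is at most the expected number of cells that meet $U$, which is finite. So $K(\theta)=\log\mathbb E[Z^\theta]$ is finite and smooth on $(-1,1)$. Fix $0<|\theta|\le1/4$.

**Averaging over the origin.** The endpoints of the box $Q_1$ have density $e^{-|Q|}\mathbf 1(0\in Q)$. Both $|Q|$ and $\operatorname{vol}_k(Q\cap S)$ are invariant under translations by vectors of $S$. The change of variables $Q\mapsto Q-y$ therefore shows that, for every nonnegative functional $\Psi$,
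$$\mathbb E[\Psi(Q_1)]=\mathbb E\Big[\frac1Z\int_{Q_1\cap S}\Psi(Q_1-y)\,dy\Big].$$

Let $\nu$ be the intensity of the cuts $(j,u)$, and let $m=m(j,u)\in(0,1]$ be the factor by which $Z$ is multiplied when the cut $(j,u)$ is added. Let $F_j$ be the distribution function of $y_j$ for $y$ uniform on $Q_1\cap S$. The side of the cut that contains $y$ has relative volume $F_j(u)$ with probability $F_j(u)$, and $1-F_j(u)$ otherwise. For every $\chi\ge0$ with $\chi(1)=0$, we deduce
$$\mathbb E\Big[Z^\theta\!\int\chi(m)\,d\nu\Big]=\mathbb E\Big[Z^\theta\sum_j\int\big\{F_j\,\chi(F_j)+(1-F_j)\,\chi(1-F_j)\big\}\,du\Big],\tag{7.6}$$
with the convention $0\cdot\chi(0)=0$. Set $\Delta=\sum_j\int F_j(1-F_j)\,du$.

**A consequence of scaling.** The volume $Z_t=\operatorname{vol}_k(Q_t\cap S)$ is nonincreasing in $t$ and has the law of $t^{-k}Z$. Keeping only the event that exactly one cut hits $Q_1$ during $(1,1+\delta]$, we get
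$$\big|(1+\delta)^{-k\theta}-1\big|\,\mathbb E[Z^\theta]=\mathbb E\big|Z_{1+\delta}^\theta-Z_1^\theta\big|\ge\delta\,\mathbb E\Big[e^{-\delta|Q_1|}Z^\theta\!\int|m^\theta-1|\,d\nu\Big].$$
Divide by $\delta$ and let $\delta\to0$. Using $|m^\theta-1|\ge|\theta|(1-m)$ and (7.6) with $\chi(m)=1-m$, we find
$$2\,\mathbb E[Z^\theta\Delta]\le k\,\mathbb E[Z^\theta].\tag{7.7}$$

**Entropy bound.** We use Wu's modified logarithmic Sobolev inequality [24]. Let $\Phi$ be a positive integrable functional of a Poisson process with intensity $\nu$, and let $\Phi_+$ be its value after one point is added. Then
$$\mathbb E[\Phi\log\Phi]-\mathbb E\Phi\log\mathbb E\Phi\le\mathbb E\int\big\{\Phi_+\log(\Phi_+/\Phi)-\Phi_++\Phi\big\}\,d\nu .$$
For $\Phi=Z^\theta$, the left-hand side is $(\theta K'(\theta)-K(\theta))\,\mathbb E[Z^\theta]$. The right-hand side is (7.6) with
$$\chi(m)=m^\theta\log m^\theta-m^\theta+1\le\tfrac12\theta^2m^{-1/4}\log^2m .$$
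In particular, $m\chi(m)\lesssim\theta^2\sqrt{m(1-m)}$.

We next check that
$$\int\sqrt{F_j(1-F_j)}\,du\lesssim\int F_j(1-F_j)\,du .$$
Both sides vanish if $y_j=0$ on $S$. Otherwise $F_j$ and $1-F_j$ are continuous and log-concave, because $Q_1\cap S$ is convex. Choose $u_0$ and $\ell$ with $F_j(u_0)=1/2$ and $F_j(u_0-\ell)=1/4$. Log-concavity gives $F_j(u_0-v\ell)\le2^{-1-v}$ for $v\ge1$. Over $(-\infty,u_0]$, the left integral is thus $\lesssim\ell$, while the right one is at least $3\ell/16$. The other half-line is treated in the same way.

Combining these bounds with (7.7),
$$\theta K'(\theta)-K(\theta)\lesssim\theta^2\,\frac{\mathbb E[Z^\theta\Delta]}{\mathbb E[Z^\theta]}\le k\theta^2 .$$
We finish with Herbst's argument [7]. The derivative of $K(\theta)/\theta$ is at most $c_1k$, and $K(\theta)/\theta\to\mathbb E[\log Z]$ as $\theta\to0$. Integrating between $0$ and $\theta$ proves the result for both signs of $\theta$. ∎

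### Proof of Theorem 1

Let $x$ be in the support of $\mu$. For each $t$, we have $\mathbb P(\tau\le t)=\mathbb E[(1-\mu(x+Q_t))^n]\to0$. Hence $X_*\to x$ in probability, and the first term of (3.1) tends to zero. Since $f$ is bounded and $V_n\le1$, Lemma 1 and Fatou's lemma reduce the theorem to pointwise bounds on $V_n(x)$. The second statement then follows from Proposition 2.

Let now $\mu$ be $k$-rectifiable. For $\mu$-almost every $x$, the measures $t^k\mu(x+\cdot/t)$ converge vaguely, as $t\to\infty$, to $\kappa$ times the Lebesgue measure of a $k$-dimensional subspace $S$, where $\kappa\in(0,\infty)$ and $S$ depend on $x$ [1, Theorem 2.83]. The boundary of $Q_1$ is almost surely null for this limit. Therefore $t^k\mu(x+Q_1/t)\to\kappa Z$ almost surely, with $Z$ as in Proposition 3.

Take $a=2^{-k/2}\exp(\mathbb E[\log Z])$ and $t=(a\kappa n)^{1/k}$. For $\theta\in(0,1/4]$, dominated convergence gives
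$$\mathbb P(\tau\le t)\to\mathbb E\big[e^{-Z/a}\big]\le\mathbb E\big[(Z/a)^{-\theta}\big],$$
$$\mathbb P(\tau>2t)\to\mathbb E\big[1-e^{-2^{-k}Z/a}\big]\le\mathbb E\big[(2^{-k}Z/a)^\theta\big].$$
By Proposition 3, both bounds are at most $2^{-k\theta/2}e^{c_1k\theta^2}$. For a small universal $\theta$, this equals $e^{-c_0k}$ with $c_0>0$. Proposition 1 gives $\limsup_nV_n(x)\le3e^{-c_0k}$. ∎

### Proof of Theorem 2

**Variance term.** Let $t=n^{1/d}\ge17$. By (4.1), for every $x$,
$$\mathbb P(\tau(x)>2t)\le\mathbb E\big[(np_1\operatorname{vol}Q_{2t})^{1/2}\big]=\sqrt{p_1}\,\Big(\frac{\Gamma(5/2)}{\sqrt2}\Big)^d\le\sqrt{p_1}\,(0.94)^d .$$
Next, the inequality $a(1-a)^n\le\min(a,1/n)\le\sqrt{a/n}$ gives
$$\mathbb P(\tau(X)\le t)=\mathbb E\sum_{C\in\Pi_t}\mu(C)(1-\mu(C))^n\le\sqrt{\frac{p_1}n}\int_{[0,1]^d}\mathbb E\big[\operatorname{vol}(C_t(x))^{-1/2}\big]\,dx .$$
By Fact 1, this integral is the $d$-th power of its one-dimensional version. The latter is the expected sum of the square roots of the lengths into which a Poisson process of rate $t$ divides $[0,1]$. By Wald's identity, it is at most $(1+t)\Gamma(3/2)t^{-1/2}$. Hence
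$$\mathbb P(\tau(X)\le t)\le\sqrt{p_1}\,\big((1+1/t)\,\Gamma(3/2)\big)^d\le\sqrt{p_1}\,(0.94)^d .$$
Proposition 1 then gives $\mathbb E[V_n(X)]\le3\sqrt{p_1}\,(0.94)^d$.

**Bias term.** If $\tau(x)>t$, then $X_*\in x+Q_t$. By (4.1) and concavity,
$$\mathbb E\big[(f(X_*)-f(x))^2\big]\le L^2(6d/t^2)^s+L^2d^s\,\mathbb P(\tau(x)\le t).$$
Integrating (3.1) yields (5.1).

If $p_1=(1.1)^d$ and $d\ge12\sqrt{\log n}$, then $\sqrt{p_1}\,(0.94)^d\le e^{-d/72}\le n^{-2/d}$. This proves the upper bound in (5.2) for $n\ge17^d$. For $n<17^d$, it follows from $R_n\le\sigma^2+\omega^2$.

**Minimax lower bound.** We use a packing argument of Gilbert–Varshamov type. Let $\eta=0.01$ and $q=\lceil3n^{1/d}\rceil$. The number of $z\in\mathbb Z^d$ with $\|z\|_1\le\eta d$ is at most
$$\eta^{-\eta d}\sum_{z\in\mathbb Z^d}\eta^{\|z\|_1}=\Big(\eta^{-\eta}\,\frac{1+\eta}{1-\eta}\Big)^d\le(1.07)^d .$$
Take a maximal subset of $\{0,\dots,q-1\}^d$ whose pairwise $\ell^1$ distances exceed $\eta d$. It has $N\ge(q/1.07)^d\ge2n$ elements. To each element $z$, attach the cube $(z+[0,1-\eta]^d)/q$, and let $\mu$ be uniform on the union of these cubes. Its density is at most $(1.07/0.99)^d\le(1.1)^d$.

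In coordinate $j$, the cubes of $z$ and $z'$ are at least $\eta|z_j-z_j'|/q$ apart. Their Euclidean distance is therefore at least
$$\delta=\eta^{3/2}\sqrt d/q\gtrsim\sqrt d\,n^{-1/d}.$$
Set $f=\pm L\delta^s/2$ on the cubes, with independent uniform signs, and extend $f$ to an element of $\mathscr C^s(L)$ by McShane's theorem. With probability at least $1/2$, the cube of $X$ contains no observation, and its sign is then independent of the data. Every estimator thus has average risk at least $L^2\delta^{2s}/8\gtrsim L^2d^sn^{-2s/d}$. ∎

### Proof of Theorem 3

We keep the notations of the proof of Proposition 2. Let $G_0=H\cap\{\tau>t_0\}$ and $D=\operatorname{diam}Q_{t_0}$, so that $\mathbb E[D^2]=24dh^2$. On $H$, the event $\tau>t_0$ holds exactly when $X_*\in x+Q_{t_0}$. By (7.4) and a Taylor expansion,
$$|\mathbb Ef(X_*)-f(x)|\le7\omega\,2^{-d}+L(24dh^2)^{s/2}+L\,\big\|\mathbb E[(X_*-x)\mathbf 1_{G_0}]\big\|,\tag{7.8}$$
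where the last term is needed only for $s>1$.

**Law of the selected observation.** Give each observation an independent mark, uniform on $[0,1]$. Say that $(y',u')$ precedes $(y,u)$ if $T_{y'}>T_y$, or if $T_{y'}=T_y$ and $u'<u$. We may take $X_*-x$ to be the first of the marked points $X_i-x$ in this order.

Condition on the Poisson process, and suppose that $H$ holds. On $Q_{t_0}\times[0,1]$, the first marked point has density
$$\pi(y,u)=np(x+y)\,(1-q(y,u))^{n-1},$$
where $q(y,u)$ is the mass of the predecessors of $(y,u)$ under $p(x+y')\,dy'\,du'$. All these predecessors lie in $Q_{t_0}\times[0,1]$.

**Comparison with a constant density.** Define $q_0$ in the same way, with $p$ replaced by the constant $p(x)$, and let $\pi_0=np(x)(1-q_0)_+^{n-1}$. Put $\delta=\Lambda D$. On $Q_{t_0}\times[0,1]$, both ratios $p(x+y)/p(x)$ and $q/q_0$ lie in $[e^{-\delta},e^\delta]$.

Thanks to the marks, ties in the order have measure zero. The map $q$ therefore sends $p(x+y)\,dy\,du$ to the Lebesgue measure on an interval starting at $0$, and $q_0$ does the same for $p(x)\,dy\,du$. It follows that
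$$\int(\pi-\pi_0)_+\le\int_0^\infty n\big\{(1-v)_+^{n-1}-e^{-\delta}(1-e^\delta v)_+^{n-1}\big\}\,dv=1-e^{-2\delta}\le2\delta .$$
The same bound holds with $\pi$ and $\pi_0$ exchanged, so $\int|\pi-\pi_0|\le4\Lambda D$.

Reflecting the Poisson process through the origin preserves its law and the event $H$, and it changes the sign of $\int y\,\pi_0$. Hence $\mathbb E[\mathbf 1_H\int y\,\pi_0]=0$, and
$$\big\|\mathbb E[(X_*-x)\mathbf 1_{G_0}]\big\|\le4\Lambda\,\mathbb E[D^2]=96\Lambda dh^2 .$$
Assumption 2 implies $dh^2\le1$, so $(dh^2)^2\le d^sh^{2s}$. The upper bound now follows from (7.8), (3.2) and Proposition 2.

**Minimax lower bound.** Let $r_0=\sqrt d\,h/25$, so that $r_0\le r\le1$. A ball of radius $r_0$ has volume at most $(2\pi e\,r_0^2/d)^{d/2}$. By (7.3), $n\mu(B(x,r_0))\le1/2$. For a small universal $c>0$, the two functions
$$f_\pm(z)=\pm cLr_0^s\big(1-\|z-x\|^2/r_0^2\big)_+^2$$
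belong to $\mathscr C^s(L)$. With probability at least $1/2$, no observation falls in $B(x,r_0)$, and on that event the data have the same law under $f_+$ and $f_-$. Hence $R_n^*(x)\ge f_+(x)^2/2\gtrsim L^2d^sh^{2s}$. ∎

### Proof of Theorem 4

For large $n$, Assumption 2 holds with $\Lambda=0$ and $h=n^{-1/d}\le1/d$. Lemma 1 and Proposition 2 give, for any $M$,
$$\overline R_n\gtrsim\sigma^2d^{-2}\rho^d.\tag{7.9}$$

**Consistency.** By (7.9), $\overline R_n\to0$ forces $d\to\infty$. Conversely, if $d\to\infty$, each term of the bound in Theorem 3 tends to zero, since $d^sh^{2s}\le d^{-s}$ and $1/M\le h^4\le d^{-4}$.

**Above the threshold.** Theorem 3 and the bound $M\ge h^{-2s}$ give
$$\frac{\overline R_n}{R_n^*(x)}\lesssim\Big(1+\frac{\sigma^2}{L^2}\Big)\Big(1+d^2\exp\Big\{-d\Big(\log\frac1\rho-\frac{2s\log n}{d^2}\Big)\Big\}\Big).$$
If $\liminf d/\sqrt{\log n}>a_s$, the innermost parenthesis is eventually bounded below by a positive constant. The right-hand side is then bounded.

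**Below the threshold.** Suppose that $d\le a\sqrt{\log n}$ for some $a<a_s$. For large $n$, the cube of side $\ell=n^{-1/(d+2s)}$ centered at $x$ lies in $[0,1]^d$. Consider the estimator that averages the labels of the $N$ observations in this cube, and returns $Y_1$ if $N=0$. Given $N\ge1$, its bias is at most $L(\sqrt d\,\ell)^s$ by symmetry, and its variance is at most $(\sigma^2+\omega^2)/N$. Given $N=0$, its risk is at most $\sigma^2+\omega^2$. Since $\mathbb E[1/(N\vee1)]\le2/(n\ell^d)$,
$$R_n^*(x)\le3(\sigma^2+L^2d^s)\,n^{-2s/(d+2s)}.$$
Together with (7.9), this gives
$$\log\frac{\overline R_n}{R_n^*(x)}\ge\frac{2s\log n}{d+2s}-d\log\frac1\rho-4\log d-O(1)\ge\Big(\frac{2s}a-a\log\frac1\rho-o(1)\Big)\sqrt{\log n}.$$
The constant $2s/a-a\log(1/\rho)$ is positive because $a<a_s$. ∎

## References

[1] L. Ambrosio, N. Fusco and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

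[2] S. Arlot and R. Genuer. Analysis of purely random forests bias. arXiv:1407.3939, 2014.

[3] L. Arnould, C. Boyer and E. Scornet. Is interpolation benign for random forest regression? *AISTATS*, 2023.

[4] M. Belkin, D. Hsu and P. Mitra. Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. *NeurIPS*, 2018.

[5] M. Belkin, A. Rakhlin and A. B. Tsybakov. Does data interpolation contradict statistical optimality? *AISTATS*, 2019.

[6] J. Bettinger, F. Portier and A. Saumard. Pointwise convergence of purely random partition estimators: from random trees to prototype rules. arXiv:2608.08360, 2026.

[7] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[8] L. Breiman. Random forests. *Machine Learning* 45, 2001.

[9] M. D. Cattaneo, J. M. Klusowski and W. G. Underwood. Inference with Mondrian random forests. arXiv:2310.09702.

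[10] T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* 13, 1967.

[11] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[12] P. Geurts, D. Ernst and L. Wehenkel. Extremely randomized trees. *Machine Learning* 63, 2006.

[13] J. Hörrmann, D. Hug, M. Reitzner and C. Thäle. Poisson polyhedra in high dimensions. *Adv. Math.* 281, 2015.

[14] *Inconsistency of deep random forests*. arXiv:2612.06569, 2026.

[15] B. Lakshminarayanan, D. M. Roy and Y. W. Teh. Mondrian forests: efficient online random forests. *NeurIPS*, 2014.

[16] Y. Lin and Y. Jeon. Random forests and adaptive nearest neighbors. *J. Amer. Statist. Assoc.* 101, 2006.

[17] A. McKenzie and M. Steel. Distributions of cherries for two models of trees. *Math. Biosci.* 164, 2000.

[18] J. Mourtada, S. Gaïffas and E. Scornet. Minimax optimal rates for Mondrian trees and forests. *Ann. Statist.* 48, 2020. arXiv:1803.05784.

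[19] W. Nagel and V. Weiss. Crack STIT tessellations: characterization of stationary random tessellations stable with respect to iteration. *Adv. Appl. Probab.* 37, 2005.

[20] E. O'Reilly and N. M. Tran. Minimax rates for high-dimensional random tessellation forests. arXiv:2109.10541.

[21] A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.

[22] D. M. Roy and Y. W. Teh. The Mondrian process. *NeurIPS*, 2008.

[23] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982.

[24] L. Wu. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probab. Theory Related Fields* 118, 2000.

[25] A. J. Wyner, M. Olson, J. Bleich and D. Mease. Explaining the success of AdaBoost and random forests as interpolating classifiers. *J. Mach. Learn. Res.* 18, 2017.
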